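# Uniform Sequence Approximation by Feedforward Spiking Neural Networks: Universality and Sharp Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward spiking neural network (SNN) can change the period of a spike sequence. She, Dash and Mukhopadhyay (2022) showed that, with one leaky integrate-and-fire neuron per layer and skip-layer connections, any one input period in $[T_{min},T_{max}]$ can be converted to any one target period within error $\epsilon$. Their network depends on the pair of periods, and its size is of order $1/\epsilon$. We prove that a single network of this type approximates an arbitrary continuous period map $f$ at all input periods simultaneously, whatever input came before. With one delay common to all neurons, $T_{max}/(2\epsilon)+O(\log(T_{max}/\epsilon))$ neurons suffice, independently of $f$. The worst single pair already needs exactly $\lfloor T_{max}/(2\epsilon)\rfloor+1$ neurons, so the bound is optimal up to the additive logarithm. If neurons may have different delays, the optimal size is $\Theta(\log(1/\epsilon))$ for every continuous $f$ other than the identity. We also find the exact minimum size for every pair of periods in both settings. The complexity of $f$ is absorbed by the network parameters and the settling time, and we prove that the settling time must depend on $f$.

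## 1 INTRODUCTION

A spiking neuron keeps a trace of its recent input in its membrane potential. A network of such neurons can therefore process temporal information even when it has no cycles. A basic test of this ability is period conversion: the network receives spikes with period $t$ and should emit spikes with period $f(t)$.

She et al. (2022) studied this problem for leaky integrate-and-fire (LIF) networks with one neuron per layer and skip-layer connections. Their Theorem 1 says that for each pair $(t_{in},t_{out})\in[T_{min},T_{max}]^2$, some network turns period $t_{in}$ into a period within $\epsilon$ of $t_{out}$. The network is chosen after $t_{in}$ is known, so the theorem concerns one point on the graph of $f$. They argue informally that many pathways together should approximate a whole function. This leaves open whether one network can handle a continuum of unknown periods, and how large it must be.

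We answer both questions. Our contributions are the following.

- We prove that one network approximates any continuous $f:[T_{min},T_{max}]\to[T_{min},T_{max}]$ uniformly. After a settling time, every output interspike interval is within $\epsilon$ of the target. With a common delay the network has $T_{max}/(2\epsilon)+O(\log(T_{max}/\epsilon))$ neurons, and its wiring does not depend on $f$.

- We prove that individual delays reduce the size to $O(\log(T_{max}/\epsilon))$, again independently of $f$.

- We determine the exact minimum size for each pair of periods. It is the smallest denominator $q$ of a fraction in a certain interval when the delay is common, and $1+\lceil\log_2q\rceil$ when delays are individual.

- We prove that both uniform bounds have the optimal order for every $f$ except the identity. The constant in $T_{max}/(2\epsilon)$ is optimal in the worst case, and also for each $C^1$ function that is not affine near $T_{max}$.

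## 2 RELATED WORK

The closest work is She et al. (2022). We use its network class and its idea of tapping a chain of relays to obtain a fast sequence, which a counting neuron then slows down. Multiplying and dividing a frequency, and switching binary-weighted delay segments, are also standard techniques in electronics.

Other approximation results for SNN use different codes or different neurons. Maass (1997), Neuman et al. (2024), Nguyen et al. (2025) and Biccari (2025) approximate functions of a vector that is encoded into the network and decoded from it. Iannella & Back (2001) and Lagorce & Benosman (2015) compute functions with specially designed neurons or synapses. Hitron & Parter (2019) build timers of logarithmic size from recurrent networks. Hundrieser et al. (2025) prove representation theorems of nearly optimal size for maps between spike trains. Their networks have no delays and fire only at input spike times (their Corollary 2.8). On an input of period $t$, their output intervals are thus multiples of $t$. To our knowledge, no earlier result gives uniform approximation of period maps by feedforward LIF networks, or a lower bound on its cost.

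For conventional networks with suitable activations, the size can be made independent of the target function (Maiorov & Pinkus, 1999; Yarotsky, 2021; Zhang et al., 2022; Cheng et al., 2026). We borrow from this literature the plan of quantizing the input and storing a table in one parameter. Fan et al. (2026) store the table with the Chinese remainder theorem, and the moduli we use are those of Gödel (1931). The new steps here are to read such a table with an ordinary LIF neuron, to do so after an arbitrary input history, and to turn its entries into a correctly timed spike sequence at optimal cost. The statistics of the smallest denominators that appear in our exact formula are studied by Chen & Haynes (2023) and Marklof (2023).

## 3 UNIFORM APPROXIMATION THEORY OF FEEDFORWARD SNN

### 3.1 DEFINITIONS AND NOTATIONS

Fix $0<T_{min}<T_{max}$ and $0<\epsilon<T_{min}$, and write $\mathcal I=[T_{min},T_{max}]$.

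**Definition 1** *Network.* A network of size $m$ consists of an input node $0$ and neurons $1,\dots,m$, one per layer. Neuron $m$ is the output. For $i<j$ there may be a synapse from $i$ to $j$, with a weight of either sign. A spike of node $i$ reaches all its targets after a delay $d_i>0$. The network has a *common delay* if all $d_i$ are equal, as in She et al. (2022). We speak of *individual delays* when this is not required.

**Definition 2** *Input.* An input is an increasing sequence of spike times in $[0,\infty)$, at least $T_{min}$ apart. It *has period $t$ from $s_0$* if its spikes in $[s_0,\infty)$ are exactly $s_k=s_0+kt$ for $k\ge0$. Its earlier spikes are arbitrary.

**Definition 3** *Approximation.* A network *$\epsilon$-realizes* $(t,y)\in\mathcal I^2$ with settling time $T_{set}$ if the following holds for every input that has period $t$ from some $s_0$. The output has a spike in $[s_0,s_0+T_{set}]$, infinitely many spikes follow it, and from that spike on every interspike interval lies in $(y-\epsilon,y+\epsilon)$. The network *$\epsilon$-approximates* $f:\mathcal I\to\mathcal I$ if it $\epsilon$-realizes $(t,f(t))$ for all $t\in\mathcal I$, with one finite $T_{set}$.

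By causality, such a network also follows an input with piecewise constant period. It produces the correct intervals on each sufficiently long piece, once the settling time has passed.

**Notations** The least size of a network that $\epsilon$-approximates $f$ is $m_{com}(f,\epsilon)$ with a common delay and $m_{ind}(f,\epsilon)$ with individual delays. The delay values are free in both cases. Put

$$M=\Big\lfloor\frac{T_{max}}{2\epsilon}\Big\rfloor+1,\qquad S=\lceil\log_2M\rceil,\qquad d=\frac{T_{max}}{M}<2\epsilon .$$

The uniform construction assumes

$$2\epsilon(S+1)\le T_{min}. \tag{1}$$

This holds for all small $\epsilon$ and does not involve $f$. It gives $M>T_{min}/d>S+1$, and hence $M\ge4$, $S\ge2$ and $T_{min}/d>3$.

### 3.2 MODELING OF SPIKING NEURON

We use LIF neurons with instantaneous synapses. The resting potential, the reset potential and the refractory period are set to zero. Each neuron starts at $v=0$ and has its own time constant $\tau\in(0,\infty)$. Between arrivals its potential obeys

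$$\tau\frac{dv}{dt}=-v .$$

An arriving spike adds the weight of its synapse to $v$, and simultaneous arrivals are summed. If $v$ then reaches or exceeds the threshold, the neuron fires and $v$ returns to $0$. The threshold is $1$ unless stated otherwise. Any other positive threshold can be reduced to $1$ by scaling the incoming weights.

Following She et al. (2022), the *response rate* $\gamma(t)$ of a neuron with one synapse is the number of spikes of period $t$ that it needs to fire, starting from reset. A *relay* is a neuron whose incoming weights all equal $2$. It fires exactly at its arrival times.

**Remark** A neuron fires only when a spike arrives. Tracing spikes backwards gives

$$\text{time of an arrival at neuron } j=\text{time of an input spike}+\text{delay of a path from }0\text{ to }j. \tag{2}$$

At most $2^{m-1}$ paths lead from $0$ to any given neuron. With a common delay $\delta$, their delays belong to $\{\delta,2\delta,\dots,m\delta\}$.

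Our lower bounds on size use only these facts and purely periodic inputs. They therefore remain valid with refractory periods, and with any resting and reset potentials below threshold. We exclude resting potentials above threshold, for which a neuron fires without any input.

### 3.3 UNIFORM APPROXIMATION THEOREM OF FEEDFORWARD SNN

The network has to measure $t$, look up information about $f(t)$, and emit the corresponding sequence. Lemma 1 shows that one neuron measures $t$ to any resolution. Lemma 2 shows that three more neurons can open or close a pathway according to any binary function of the measurement. Lemma 3 shows that two integers of size $O(M)$ specify a suitable output sequence.

**Lemma 1** *For every $\eta>0$ there are an integer $N\ge6$ and a neuron $\mathsf Q$ with one excitatory synapse such that its response rate maps $\mathcal I$ into $\{1,\dots,N\}$, and $\gamma(t)=\gamma(t')$ implies $|t-t'|\le\eta$.*

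*Proof Sketch.* (Formal proof in Appendix A) Take a weight of order $1/N$ and a time constant of order $N$. Changing $t$ by a large enough multiple of $1/N$ then changes the accumulated leak by more than one input spike.

The *front end* consists of five neurons. The relay $\mathsf R_0$ receives the input. It drives a relay $\mathsf R_1$, the neuron $\mathsf Q$, and a neuron $\mathsf E$ with weight $3/4$ and $\tau=T_{max}$. Finally, $\mathsf E$ drives a relay $\mathsf E'$. These neurons and the input node have delay $d$.

**Lemma 2** *Let $\beta:\{1,\dots,N\}\to\{0,1\}$ be any function, and fix a bound $m$ on the network size. One can attach to the front end two auxiliary neurons of delay $d$ and a neuron $\mathsf X$, called a switch, with the following property. Let $\mathsf X$ also receive signal synapses of weight $2$ from any other earlier neurons. There is a constant $T_1$ such that, for every input with period $t\in\mathcal I$ from $s_0$, after time $s_0+T_1$:*

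- *if $\beta(\gamma(t))=1$, then $\mathsf X$ is open: it fires exactly when signal spikes arrive;*
- *if $\beta(\gamma(t))=0$, then $\mathsf X$ is closed: it never fires.*

*Proof Sketch.* (Formal proof in Appendix A) A slowly leaking neuron counts input spikes and receives a small extra weight from $\mathsf Q$. With $n=\gamma(t)$, its firing pattern is governed by a residue of its threshold modulo $nB+1$, for a fixed integer $B$. These residues can be prescribed independently. One choice makes the neuron lock onto the spikes of $\mathsf E$, and another makes it miss them every second time. Each miss strongly inhibits $\mathsf X$.

**Lemma 3** *Assume (1). For all $t,y\in\mathcal I$ there are integers $J\in[S,M]$ and $c\in[2,2M]$ such that, for every $t'\ge t$, the sequence*

$$z_i=\lfloor i/J\rfloor\,t'+(i\bmod J)\,d,\qquad i\ge0, \tag{3}$$

*is strictly increasing and satisfies $|z_{i+c}-z_i-y|\le d/2+(M+1)(t'-t)$ for all $i$.*

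*Proof Sketch.* (Formal proof in Appendix B) The difference $z_{i+c}-z_i$ takes at most two values. We round each of them to within $d/2$ of $y$, and the two roundings determine $J$ and $c$.

**Theorem 1** *Assume (1). Every continuous $f:\mathcal I\to\mathcal I$ is $\epsilon$-approximated by*

*(a) a network with common delay $d$, with $M+11S+13$ neurons and $2M+O(S)$ synapses;*

*(b) a network with individual delays, with $14S+13$ neurons and $O(S)$ synapses.*

*In both cases the wiring and the delays are independent of $f$, and the implied constants are absolute.*

*Proof Sketch.* (Formal proof in Appendix B) Apply Lemma 3 once for each value of $\gamma$. One group of $O(S)$ switches selects $J$ and produces the sequence (3). A second group selects the total weight reaching the output neuron, so that it fires at every $c$-th term.

### 3.4 NETWORK SIZE AND SETTLING TIME

We now show that these sizes cannot be substantially reduced.

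**Number of Path Delays** For $(t,y)\in\mathcal I^2$, let $q_\epsilon(t,y)$ be the least positive integer $q$ such that $|pt/q-y|<\epsilon$ for some integer $p$.

**Lemma 4** *If a network $\epsilon$-realizes $(t,y)$, then its paths from input to output have at least $q_\epsilon(t,y)$ distinct delays.*

*Proof Sketch.* (Formal proof in Appendix C) Two output spikes with the same path delay differ by a multiple of $t$. Averaging the intervals between them gives a fraction $p/q$.

**Theorem 2** *Let $(t,y)\in\mathcal I^2$ and $q=q_\epsilon(t,y)$. The least size of a network that $\epsilon$-realizes $(t,y)$ is exactly $q$ with a common delay, and exactly $1+\lceil\log_2q\rceil$ with individual delays. If $\epsilon\le T_{max}-T_{min}$, the maximum of $q_\epsilon$ over $\mathcal I^2$ is $M$.*

*Proof Sketch.* (Formal proof in Appendix C) Lemma 4 gives the lower bounds. For the upper bounds, relays divide each input period into $q$ equal parts, and the output neuron counts $p$ of them.

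**Remark** The proof in She et al. (2022) uses a chain of length $(T_{max}-T_{min})/(2\epsilon)$. It does not examine the interval between the last output spike caused by one input spike and the first caused by the next. Theorem 2 confirms their existence statement with an eventually exactly periodic output, and shows that the correct worst-case size is $M$.

**Optimality for Functions** The lower bounds apply both to the worst function and to individual functions.

**Theorem 3** *Let $f$ range over the continuous maps $\mathcal I\to\mathcal I$.*

*(a) If (1) holds and $\epsilon\le T_{max}-T_{min}$, then*

$$M\le\max_f m_{com}(f,\epsilon)\le M+11S+13,\qquad S+1\le\max_f m_{ind}(f,\epsilon)\le14S+13 .$$

*(b) If $f$ is not the identity, then $m_{com}(f,\epsilon)=\Theta(1/\epsilon)$ and $m_{ind}(f,\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

*(c) If $f$ is $C^1$ and is not affine on any interval $[T,T_{max}]$ with $T<T_{max}$, then $m_{com}(f,\epsilon)=(1+o(1))\,T_{max}/(2\epsilon)$ as $\epsilon\to0$.*

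*Proof Sketch.* (Formal proof in Appendix D) For (a) and (b), we find an expensive pair on the graph of $f$. For (c), a delay that tends to zero can be at most about $2\epsilon$, while the path delays must cover almost a whole input period. If the delay stays bounded below, each difference of path lengths serves only a small set of input periods, and these sets must cover an interval.

**Settling Time** The size in Theorem 1 does not depend on how quickly $f$ varies. No construction can have this property for both size and settling time.

**Lemma 5** *Let $2\epsilon\le T_{max}-T_{min}$. For all $m$ and $T_{set}$, some continuous $f:\mathcal I\to\mathcal I$ is not $\epsilon$-approximated with settling time $T_{set}$ by any network of size at most $m$.*

*Proof Sketch.* (Formal proof in Appendix D) The first full output interval after a fixed time is a piecewise affine function of $t$, with a bounded number of pieces.

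## 4 SNN ARCHITECTURE DESIGN FOR UNIFORM APPROXIMATION

The networks of Theorem 1 consist of the front end, a clock, a relay $\mathsf C$ that collects the clock's spikes, and a divider. Each switch comes with its two auxiliary neurons. All delays equal $d$ unless stated otherwise. The wiring is acyclic, so a topological order places one neuron in each layer.

**Clock Template for a Common Delay** Define successively

$$\lambda_b=\min\{2^{b-1},\ M-S-\lambda_1-\dots-\lambda_{b-1}\},\qquad b=1,\dots,S. \tag{4}$$

The partial sums are $\min\{2^b-1,M-S\}$, so the total is $M-S$.

Stage $b$ has two branches. The short branch is one switch. The long branch is one switch followed by a chain of $\lambda_b$ relays. Both switches take their signal from the last neurons of both branches of the preceding stage, or from $\mathsf R_0$ if $b=1$. Every switch and relay in a branch has a synapse to $\mathsf C$.

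**Clock Template for Individual Delays** There are $2S$ stages, with parameters

$$\lambda=1,2,\dots,2^{S-1},\ 1,2,\dots,2^{S-1}$$

in this order. A stage consists of a relay of delay $d$ and a switch of delay $(1+\lambda)d$. Both are driven by the relay and the switch of the preceding stage, or by $\mathsf R_0$ in the first stage. The relay and the switch of the last stage drive $\mathsf C$.

**Divider** Put $S'=2S+2$. Switches $\mathsf Y_1,\dots,\mathsf Y_{S'}$ take their signal from $\mathsf C$. The output neuron $\mathsf O$ receives weight $2^{-b}$ from $\mathsf Y_b$.

Table 1: Neuron counts, including auxiliary neurons

| Delays | Front end | Clock | Collector | Divider | Total |
|---|---|---|---|---|---|
| Common | $5$ | $6S+(M-S)$ | $1$ | $6S+7$ | $M+11S+13$ |
| Individual | $5$ | $8S$ | $1$ | $6S+7$ | $14S+13$ |

Each chain relay in the first template accounts for two synapses: its incoming synapse and its synapse to $\mathsf C$. There are $O(S)$ other synapses in either template.

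## 5 COMPARISON WITH PRIOR WORK

Table 2: Number of neurons for error $\epsilon$

| Result | Target of one network | Delays | Sufficient | Necessary |
|---|---|---|---|---|
| She et al. (2022) | one pair | common | $O(1/\epsilon)$ | not studied |
| Theorem 2 | one pair | common | $q$ | $q$ |
| Theorem 2 | one pair | individual | $1+\lceil\log_2q\rceil$ | $1+\lceil\log_2q\rceil$ |
| Theorems 1 and 3 | any continuous $f$ | common | $M+11S+13$ | $M$ in the worst case |
| Theorems 1 and 3 | any continuous $f$ | individual | $14S+13$ | $S+1$ in the worst case |

For example, let $\mathcal I=[10,100]$ and $\epsilon=10^{-3}$. With a common delay, the worst single pair needs $50{,}001$ neurons, while $50{,}190$ suffice for any continuous function. With individual delays, $237$ suffice.

## 6 CONCLUSION

One feedforward LIF network can approximate a whole continuous period map, using only logarithmically many more neurons than the hardest single pair requires. Individual delays reduce the optimal size exponentially.

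These results concern size under exact timing. The uniform construction uses very large time constants and very precise weights, and it settles slowly. We claim no robustness to timing noise. The best trade-off between size and settling time remains open, as does the necessity of the additive logarithm in Theorem 1(a).

## A MEASUREMENT AND SWITCHING DYNAMICS

**Proof of Lemma 1.** Choose $N\ge\max\{6,108T_{max}/\eta\}$, weight $G=3/N$ and $\tau=NT_{max}$. Starting from reset, and until the neuron fires, the potential after $n$ spikes is

$$V_n(t)=G\sum_{i=0}^{n-1}e^{-it/\tau}.$$

For $n\le N$ and $t\in\mathcal I$, each exponential lies in $(1/3,1]$. Hence $N/3\le\gamma(t)\le N$.

Suppose $\gamma(t)=\gamma(t')=n$. Then $V_n(t)$ and $V_n(t')$ both lie in $[1,1+G)$. Since $n\ge N/3$ and $n-1\ge N/6$, throughout $\mathcal I$ we have

$$-V_n'\ \ge\ \frac{G\,n(n-1)}{6\tau}\ \ge\ \frac{GN}{108\,T_{max}} .$$

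Therefore $|t-t'|\le108T_{max}/N\le\eta$. ∎

**Proof of Lemma 2.** Consider an input with period $t$ from $s_0$. Each front-end neuron can fire only at a fixed lag after an input spike. The same will hold for the two auxiliary neurons. We say that such a neuron fires *at index $k$* if it fires at its lag after $s_k$.

The potentials of $\mathsf Q$ and $\mathsf E$ are never negative. The response rate of $\mathsf E$ is $2$, because $3/4<1<(3/4)(1+e^{-1})$. Whatever the earlier input was, both neurons therefore fire at some index in $\{0,\dots,N-1\}$. Among indices $k\ge N$, it follows that $\mathsf Q$ fires exactly on one residue class modulo $\gamma(t)$, and $\mathsf E$ fires exactly on one residue class modulo $2$. Call the indices in the latter class *marked*.

*Step 1: encoding $\beta$.* Put $B=12\,N!$ and $w=3/(2B)\le1/8$. The integers $nB+1$, for $1\le n\le N$, are pairwise coprime. Indeed, a prime dividing $nB+1$ and $n'B+1$ with $n\ne n'$ does not divide $B$, so it divides $n-n'$. It is then less than $N$ and divides $B$, a contradiction.

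Let $x_n=3/2$ if $\beta(n)=1$, and $x_n=1/2$ otherwise. Then $r_n=x_nnB/3$ is an integer. By the Chinese remainder theorem there is a positive integer $A$ with $A\equiv-r_n\pmod{nB+1}$ for all $n$. Thus

$$\ell_n=\frac{AnB-r_n}{nB+1}$$

is an integer, and $0<\ell_n<A$. Since $3+2w/n=3(nB+1)/(nB)$, we obtain

$$(3+2w/n)\,\ell_n=3A-x_n . \tag{5}$$

*Step 2: reading $\beta$.* The first auxiliary neuron $\mathsf Z$ has threshold $3A$. It receives weights $1$, $1$ and $w$ from $\mathsf R_1$, $\mathsf E$ and $\mathsf Q$, all at lag $3d$. At an index $k\ge N$ it therefore receives $2$ if $k$ is marked and $1$ otherwise, plus $w$ if $\mathsf Q$ fires.

Choose its time constant so that $1-e^{-4AT_{max}/\tau}\le1/(96A)$. A block of at most $4A$ consecutive indices supplies total weight at most $12A$. The amount of this weight lost to leak within the block is then at most $1/8$. The potential is nonnegative and $4A-1/8>3A$, so $\mathsf Z$ fires at some index in $[N,N+4A)$.

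Suppose $\mathsf Z$ fires at an index $k\ge N$, and write $n=\gamma(t)$ and $\ell=\ell_n$. Let $\Sigma(L)$ be the total weight received at indices $k+1,\dots,k+L$. For $L\le4A$, up to and including the next firing, the potential tested at index $k+L$ lies in $[\Sigma(L)-1/8,\Sigma(L)]$. Note that $2\ell+2\le4A$.

Among $2\ell$ consecutive indices, exactly $\ell$ are marked, and the number of spikes of $\mathsf Q$ differs from $2\ell/n$ by at most $1$. By (5),

$$|\Sigma(2\ell)-(3A-x_n)|\le1/8 .$$

In particular, $\mathsf Z$ does not fire at $k+1,\dots,k+2\ell$. There are three cases.

- If $x_n=1/2$, then $\Sigma(2\ell+1)\ge3A+3/8$. So $\mathsf Z$ fires at $k+2\ell+1$.
- If $x_n=3/2$ and $k+2\ell+1$ is marked, then again $\Sigma(2\ell+1)\ge3A+3/8$. So $\mathsf Z$ fires at this marked index.
- If $x_n=3/2$ and $k+2\ell+1$ is unmarked, then $\Sigma(2\ell+1)\le3A-1/4$ and $\Sigma(2\ell+2)\ge3A+11/8$. So $\mathsf Z$ next fires at the marked index $k+2\ell+2$.

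Consider the indices from $N+4A$ on. If $\beta(n)=1$, then $\mathsf Z$ fires only at marked indices. If $\beta(n)=0$, it fires with the odd period $2\ell+1<2A$, so every $4A$ consecutive indices contain an unmarked index at which it fires.

*Step 3: detecting unmarked spikes.* The second auxiliary neuron $\mathsf F$ has $\tau=T_{min}/2$. It receives weight $2$ from $\mathsf Z$ and weight $-2$ from $\mathsf E'$, both at lag $4d$. Between arrival times its potential is multiplied by at most $e^{-2}<1/3$.

We claim that the potential lies in $[-1,0]$ just before each arrival time. This holds initially. A net input of $2$ then causes a spike and a reset, while a net input of $0$ or $-2$ leaves the potential in $[-3,0]$. The claim follows by induction. Hence $\mathsf F$ fires exactly at the indices where $\mathsf Z$ fires and $\mathsf E$ does not. Its spikes are always at least $T_{min}$ apart.

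*Step 4: the switch.* Put $P=4AT_{max}$ and $U=2^m(P/T_{min}+1)$. By (2), the total signal weight reaching $\mathsf X$ in any closed time window of length $P$ is at most $U$. Give $\mathsf X$ time constant $P$ and a synapse of weight $-3U$ from $\mathsf F$.

Suppose an inhibitory spike arrives at time $u$. Up to and including a first firing in $[u,u+P]$, the potential of $\mathsf X$ would be at most $1-3U/e+U<1$. So $\mathsf X$ does not fire in this window. If $\beta(n)=0$, Steps 2 and 3 show that these windows cover all times after $s_{N+8A}+5d$. The switch is then closed.

If $\beta(n)=1$, no inhibition arrives from time $u_1=s_{N+4A}+5d$ on. The potential of $\mathsf X$ is always at least the sum of all decayed inhibitory contributions, because excitation and resets preserve this inequality. For $u\ge u_1$ we thus have

$$v(u)\ge-\frac{3U\,e^{-(u-u_1)/P}}{1-e^{-T_{min}/P}} .$$

After a fixed further time the right side is at least $-1$. Every signal arrival then causes a spike, and the switch is open.

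All waiting times above are bounded independently of $t\in\mathcal I$ and of the input before $s_0$. ∎

## B PROOF OF THEOREM 1

**Proof of Lemma 3.** Write $y=kt+x$ with an integer $k\ge0$ and $0\le x<t$. By (1), $k\le T_{max}/T_{min}<M/3$. Choose the integers

$$j_0\in\Big[\frac xd-\frac12,\ \frac xd+\frac12\Big),\qquad j_1\in\Big[\frac{t-x}d-\frac12,\ \frac{t-x}d+\frac12\Big).$$

Both are nonnegative. Set $J=j_0+j_1$ and $c=kJ+j_0$.

We have $t/d-1\le J<t/d+1$. Hence $S\le J\le M$ and $(J-1)d<t\le t'$, so (3) is strictly increasing. Also $c<y/d+k+1/2\le2M$. If $k\ge1$, then $c\ge J\ge2$. If $k=0$, then $c\ge y/d-1/2>2$.

Since $0\le(i\bmod J)+j_0<2J$,

$$z_{i+c}-z_i=\begin{cases}kt'+j_0d,&(i\bmod J)+j_0<J,\\ (k+1)t'-j_1d,&\text{otherwise.}\end{cases}$$

At $t'=t$ these values differ from $y$ by $j_0d-x$ and $(t-x)-j_1d$. Both differences have absolute value at most $d/2$. Replacing $t$ by $t'$ changes either value by at most $(k+1)(t'-t)\le(M+1)(t'-t)$. ∎

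**Proof of Theorem 1.** We use the templates of Section 4, which have the stated sizes.

*Step 1: the table.* Let $\omega$ be the modulus of continuity of $f$. Since $d<2\epsilon$, we can choose $\eta>0$ with

$$d/2+(M+1)\eta+\omega(\eta)<\epsilon. \tag{6}$$

Take $\mathsf Q$ from Lemma 1. For each value $n$ attained by $\gamma$, put $t_n=\inf\{t\in\mathcal I:\gamma(t)=n\}$. Let $J_n$ and $c_n$ be given by Lemma 3 for the pair $(t_n,f(t_n))$. If $\gamma(t)=n$, then $0\le t-t_n\le\eta$.

By Lemma 2, we may prescribe the state of every switch separately for each $n$. Fix an input with period $t$ from $s_0$, and write $n=\gamma(t)$, $J=J_n$ and $c=c_n$. Wait until all switches have settled, and then for the largest path delay in the network. After this bounded time, the spikes of $\mathsf C$ are exactly the periodic spikes of $\mathsf R_0$, shifted by the delays of the clock paths on which all switches are open.

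*Step 2(a): the clock with a common delay.* The numbers (4) satisfy $0\le\lambda_b\le1+\sum_{i<b}\lambda_i$. By induction, their subset sums are all the integers from $0$ to $M-S$. Choose a set of stages whose numbers $\lambda_b$ sum to $J-S$. Open only the long branch in these stages, and only the short branch in the others.

The open branches form one chain of $J$ neurons. In response to $s_k$, they fire at $s_k+2d,\dots,s_k+(J+1)d$. Hence $\mathsf C$ fires at the times $s_k+3d+jd$ with $0\le j<J$.

*Step 2(b): the clock with individual delays.* Apart from a shift by $d$, a stage maps a set $\mathcal A$ of arrival times to $\mathcal A$ if its switch is closed. It maps $\mathcal A$ to $\mathcal A\cup(\mathcal A+\lambda d)$ if its switch is open. An open stage therefore extends a block $\{0,d,\dots,(j-1)d\}$ to a block of $j+\lambda$ terms, provided that $\lambda\le j$.

Let $h=\lfloor\log_2J\rfloor\le S$. Among the first $S$ stages, open exactly the first $h$. This gives a block of $2^h$ terms. Among the last $S$ stages, open those given by the binary expansion of $J-2^h<2^h$. Each of them has $\lambda<2^h$, so the final block has $J$ terms.

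In both templates, the spikes of $\mathsf C$ thus eventually form a translate of the sequence (3) with $t'=t$. Call these spikes *ticks*. They are distinct by Lemma 3, and consecutive ticks are at most $T_{max}$ apart.

*Step 3: the divider.* Put $G_n=2^{-S'}(\lfloor2^{S'}/c\rfloor+1)$. Since $c(c-1)<4M^2\le2^{S'}$,

$$(c-1)G_n\le1-\frac1c+\frac{c-1}{2^{S'}}<1,\qquad cG_n\ge1+2^{-S'} . \tag{7}$$

As $c\ge2$, we have $0<G_n<1$. So $G_n$ is a sum of distinct numbers $2^{-b}$ with $1\le b\le S'$. Open exactly the corresponding switches $\mathsf Y_b$. Each tick then delivers total weight $G_n$ to $\mathsf O$ at a single instant.

Choose the time constant of $\mathsf O$ so that $(1+2^{-S'})e^{-2MT_{max}/\tau}\ge1$. Its potential is nonnegative, so by (7) it fires within $c$ ticks. After a reset, $c-1$ ticks are insufficient and $c$ ticks are sufficient. It therefore fires at exactly every $c$-th tick, after a time bounded independently of the input.

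Every subsequent output interval has the form $z_{i+c}-z_i$. By Lemma 3 and (6),

$$|z_{i+c}-z_i-f(t)|\le d/2+(M+1)\eta+|f(t_n)-f(t)|<\epsilon .\qquad\blacksquare$$

## C PROOF OF THEOREM 2

**Proof of Lemma 4.** Let $L$ be the number of distinct path delays, and apply the input $0,t,2t,\dots$. Take $L+1$ consecutive output spikes after settling. By (2), two of them have the same path delay, so they differ by $pt$ for an integer $p$. They are separated by $q'\le L$ intervals, each in $(y-\epsilon,y+\epsilon)$. Thus $|pt/q'-y|<\epsilon$, and $q_\epsilon(t,y)\le L$. ∎

**Remark** This argument explains why Definition 3 lets the output intervals vary within the tolerance. An exact output period must be a rational multiple of $t$. It must also equal $kt+\Delta$, where $k$ is an integer and $\Delta$ is a difference of path delays. For a fixed network and all but countably many $t$, these conditions force $\Delta=0$. Exactly periodic outputs would then have only integer multiples of $t$ as periods.

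**Proof of Theorem 2.** There are at most $m$ path delays with a common delay, and at most $2^{m-1}$ in general. Lemma 4 gives both lower bounds.

For the upper bounds, choose $p$ with $|pt/q-y|<\epsilon$. Then $p\ge1$, because $\epsilon<T_{min}$. Put $\delta=t/q$ and give the input node delay $\delta$. We construct relays so that, in response to an input spike at $s$, the spikes of the input node and the relays arrive at $s+\delta,\dots,s+q\delta$, with one spike at each time.

With the common delay $\delta$, a chain of $q-1$ relays does this.

With individual delays, put $h=\lceil\log_2q\rceil$ and $q_i=\lceil q2^{i-h}\rceil$. Then $q_0=1$, $q_h=q$ and $q_i\in\{2q_{i-1}-1,\,2q_{i-1}\}$. Moreover $q_1=2$ if $h\ge1$, so the $q_i$ increase strictly. For $1\le i\le h$, relay $i$ has delay $(q_i-q_{i-1})\delta$. It listens to nodes $0,\dots,i-1$ if $q_i=2q_{i-1}$, and to nodes $1,\dots,i-1$ otherwise. By induction, in either case its spikes arrive at $s+(q_{i-1}+1)\delta,\dots,s+q_i\delta$. So $h$ relays suffice.

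Connect the input node and all relays to the output neuron, each with weight $1/(p-1/2)$. After time $s_0+t$, this neuron receives one spike every $\delta$ time units. Its potential is nonnegative, and for a sufficiently large time constant its response rate is $p$. After at most $p$ further arrivals, it fires with the exact period $pt/q$. This proves both upper bounds.

Finally, the open interval $((y-\epsilon)/t,(y+\epsilon)/t)$ has length greater than $1/M$. It contains a multiple of $1/M$, so $q\le M$. If $|y-t|=\epsilon$, then $1$ is an endpoint of this interval, and $1/q\le|p/q-1|<2\epsilon/t$. Thus

$$|y-t|=\epsilon\quad\Longrightarrow\quad q_\epsilon(t,y)>\frac{t}{2\epsilon}. \tag{8}$$

The pair $(T_{max},T_{max}-\epsilon)$ therefore has $q=M$. ∎

## D LOWER BOUNDS FOR FUNCTIONS

**Proof of Theorem 3.** All upper bounds follow from Theorem 1.

(a) Take the constant function $f=T_{max}-\epsilon$ and apply Theorem 2 at $t=T_{max}$.

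(b) A continuous map $\mathcal I\to\mathcal I$ has a fixed point. If $\epsilon\le\max_t|f(t)-t|$, the intermediate value theorem therefore gives a $t$ with $|f(t)-t|=\epsilon$. By (8) and Theorem 2,

$$m_{com}(f,\epsilon)>\frac{T_{min}}{2\epsilon},\qquad m_{ind}(f,\epsilon)>\log_2\frac{T_{min}}{\epsilon}.$$

(c) Suppose the lower bound fails. Then there are $T\in(T_{min},T_{max})$ and a sequence of networks that $\epsilon$-approximate $f$, with $\epsilon\to0$, whose sizes satisfy $2\epsilon m\le T$. Let $\delta$ denote their common delays. After passing to a subsequence, either $\delta\to0$ or $\delta\ge\delta_0>0$. All inputs below have the form $0,t,2t,\dots$.

Since $f$ is not affine on $[T,T_{max}]$, the continuous functions $f'(t)$ and $f(t)/t$ are nonconstant there. Choose $t_0,t_1\in(T,T_{max})$ such that $f'(t_0)$ and $f(t_1)/t_1$ are irrational.

*Case 1: $\delta\to0$.* Fix $\xi\in(0,1/2)$. Multiples of an irrational number are dense modulo $1$. So there is an integer $H$ such that each of the sets

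$$\{if'(t_0):0\le i\le H\},\qquad\{if(t_1)/t_1:0\le i\le H\}$$

comes within $\xi$ of every point of $\mathbb R/\mathbb Z$.

First use the periods $t^{(i)}=(\lfloor t_0/\delta\rfloor+i)\delta$ for $0\le i\le H$. They belong to $\mathcal I$ when $\delta$ is small. By (2), all output spikes lie in $\delta\mathbb Z$, so $f(t^{(i)})/\delta$ is within $\epsilon/\delta$ of an integer. On the other hand,

$$f(t^{(i)})/\delta=f(t^{(0)})/\delta+if'(t_0)+o(1).$$

One of these numbers is within $\xi+o(1)$ of $1/2$ modulo $1$. Hence

$$2\epsilon/\delta\ge1-2\xi-o(1). \tag{9}$$

Next use the period $t_1$. Consecutive output spikes $o_0,\dots,o_H$ after settling satisfy $|o_i-o_0-if(t_1)|\le H\epsilon$. They therefore come within $\xi t_1+H\epsilon$ of every point of $\mathbb R/t_1\mathbb Z$. By (2), they all lie in the image of $[0,m\delta]$. If this image is not the whole circle, consider the midpoint of the complementary arc. In either case we get

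$$m\delta\ge(1-2\xi)t_1-2H\epsilon. \tag{10}$$

Multiplying (9) and (10) and passing to the limit gives $T\ge(1-2\xi)^2t_1$. For small $\xi$ this contradicts $t_1>T$.

*Case 2: $\delta\ge\delta_0$.* Choose an interval $W=[a_1,a_2]\subset(T,T_{max})$ of positive length around $t_0$, on which $f'$ stays at distance at least $\kappa>0$ from the integers. Put $\Lambda=\max_W|f'|$ and $C=2T_{max}/T_{min}$.

For $t\in W$, write the successive output spikes as $k_it+j_i\delta$ with $1\le j_i\le m$. The $j_i$ cannot decrease strictly forever. So some output interval after settling equals $j\delta-kt$, with $0\le j<m$ and $k\in\mathbb Z$. Thus $W$ is covered by the sets

$$W_{j,k}=\{t\in W:|f(t)+kt-j\delta|<\epsilon\},\qquad0\le j<m,\quad k\in\mathbb Z .$$

If $W_{j,k}$ is nonempty, then $j\delta/a_2-C\le k\le j\delta/a_1+C$. The derivative of $f(t)+kt$ has constant sign on $W$ and absolute value at least $\max\{\kappa,k-\Lambda\}$. So $W_{j,k}$ has length at most $2\epsilon/\max\{\kappa,k-\Lambda\}$. Summing over $k$ and $j$ gives

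$$|W|\le2\epsilon\sum_{j=0}^{m-1}g(j\delta),\qquad g(x)=\frac{x(1/a_1-1/a_2)+2C+1}{\max\{\kappa,\ x/a_2-C-\Lambda\}} .$$

The function $g$ is bounded on $[0,\infty)$ and tends to $|W|/a_1$ at infinity. Fix $\xi>0$. Since $\delta\ge\delta_0$, the number of $j$ with $g(j\delta)>|W|/a_1+\xi$ is bounded along the sequence. Hence

$$|W|\le T\,(|W|/a_1+\xi)+O(\epsilon).$$

Letting $\epsilon\to0$ and then $\xi\to0$ gives $a_1\le T$, a contradiction. ∎

**Proof of Lemma 5.** Suppose a network of size at most $m$ $\epsilon$-approximates some $f$ with settling time $T_{set}$. Apply the input $0,t,2t,\dots$. The first two output spikes after $T_{set}$ occur before $T_{set}+4T_{max}$. Their distance $\phi(t)$ satisfies $|\phi(t)-f(t)|<\epsilon$. By causality, $\phi$ is unchanged if we keep only the first $K=\lceil(T_{set}+4T_{max})/T_{min}\rceil$ input spikes.

By (2), all arrival times then belong to a list of at most $K2^m$ affine functions $kt+D$, with $0\le k<K$. Add the constant $T_{set}$ to this list, and cut $\mathcal I$ wherever two distinct functions in the list meet. Counting single points as intervals, we obtain a partition into a number of intervals bounded in terms of $m$ and $K$. On each interval the order of all these times, including ties, is fixed.

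On one such interval, process the at most $mK2^m$ possible threshold tests in chronological order. Once the outcomes of the earlier tests are fixed, the tested potential minus the threshold has the form

$$\sum_{|k|<K}\alpha_ke^{kt/\tau}$$

with constant coefficients $\alpha_k$. This is a Laurent polynomial in $e^{t/\tau}$, so it vanishes identically or has at most $2K$ zeros. Each test therefore splits an interval into at most $4K+1$ intervals on which its outcome is fixed.

We end with at most $L$ intervals, where $L$ depends only on $m$ and $K$. On each of them all spike times are affine in $t$ and in a fixed order relative to $T_{set}$, so $\phi$ is affine.

Now let $f$ be a continuous function that takes the values $T_{min}$ and $T_{max}$ alternately at $2L+1$ increasing points of $\mathcal I$. If a network as above approximated $f$, one of its intervals would contain three consecutive such points. Since $2\epsilon\le T_{max}-T_{min}$, the values of $\phi$ at these points would lie strictly on alternating sides of $(T_{min}+T_{max})/2$. An affine function cannot do this. ∎
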